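\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\begin{document}

\title{Stable block sparse recovery below the basis pursuit threshold of the $q$-ratio BCMSV is intractable unless $\mathrm{NP}=\mathrm{RP}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study which lower bounds on the $q$-ratio block constrained minimal singular value (BCMSV) $\beta_{q,s}(A)$ allow stable recovery of block compressible signals in polynomial time, in the worst case over $A$. Fix the block length and a rational $q\in(1,\infty)$. If $\beta_{q,ck}(A)>0$, then exhaustive search is stable at block sparsity $k$ for $c>2$, and block Basis Pursuit is stable for $c>2^{q/(q-1)}$. We prove that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time decoder is stable on all such matrices for any $c<2^{q/(q-1)}$. This remains true for normalized matrices whose BCMSV has the largest possible order and whose number of rows has the order known to suffice for sub-Gaussian matrices. For $q=2$, large $k$ and normalized matrices with $\beta_{2,ck}(A)\ge b$, we obtain the full phase diagram apart from its two boundary curves. Stable recovery is impossible if $b^2<1-c/2$, possible but NP-hard under randomized reductions if $1-c/2<b^2<1-c/4$, and achieved by block Basis Pursuit if $b^2>1-c/4$. The hard signals have an arbitrarily small fixed relative sparsity defect, but are not exactly sparse.
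\end{abstract}

\noindent\textbf{Keywords:} Compressive sensing; $q$-ratio block constrained minimal singular value; Stable recovery; Computational threshold; NP-hardness

\section{Introduction}

In compressive sensing \cite{Donoho,CRT}, a signal $\x\in\R^N$ that is close to a sparse one is reconstructed from $m\ll N$ measurements
\begin{align}
\y=A\x. \label{CS}
\end{align}
Tang and Nehorai \cite{TN1,TN2} proposed to assess $A$ by constrained minimal singular values. Zhou and Yu \cite{ZY} introduced a $q$-ratio version, and Wang, Zhou and Yu \cite{WZY} extended it to block signals. They bounded the errors of the block Basis Pursuit (BBP), the block Dantzig selector and the group lasso in terms of the $q$-ratio BCMSV $\beta_{q,s}(A)$. For signals with $k$ significant blocks, all of their bounds need $\beta_{q,s}(A)>0$ at a level
\begin{align}
s\ge 2^{\frac{q}{q-1}}k. \label{level}
\end{align}
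For $q=2$ this is the factor $4$ in the width condition of Kashin and Temlyakov \cite{KT}. A decoder with unlimited time needs only a level slightly above $2k$ \cite{CDD}. The gap between the two levels grows without bound as $q\downarrow1$. One may therefore ask whether (\ref{level}) is a weakness of these three convex programs or a limit for every efficient algorithm.

Earlier hardness results address different questions. Sparse solutions are hard to find for unrestricted matrices \cite{Nat,FKT}. Lower bounds for sparse regression with ill-conditioned designs were given in \cite{ZWJ}, and in \cite{GVV} under lattice assumptions. Verifying the null space property is hard \cite{TP}, and so is approximating the sparsest vector in a real subspace \cite{BGLR}. Lattice problems with a uniqueness promise are treated in \cite{KL}. The closest work is that of Bhattiprolu \cite{Bha}. He showed that the largest $\ell_2/\ell_1$ ratio on a subspace is hard to approximate within almost polynomial factors, unless NP has randomized quasi-polynomial algorithms. That result concerns evaluating the quality of a matrix. Here the matrix is promised to be good, so the signal is stably determined by $\y$, and we ask for the exact constant at which finding it becomes hard.

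This work has three main contributions: (i) for every fixed block length and rational $q\in(1,\infty)$, we show that the constant in (\ref{level}) is the exact worst-case threshold for polynomial-time stable recovery, unless $\mathrm{NP}=\mathrm{RP}$; (ii) for $q=2$ and normalized matrices, we prove an inequality by which a large BCMSV at a level below (\ref{level}) still guarantees the success of the BBP; (iii) we show that the resulting curve is also an exact threshold, under the same assumption. The reduction does not invoke the PCP theorem.

Section 2 gives the definitions and the positive results. Section 3 states the thresholds. Section 4 constructs the hard measurement matrices, and Section 5 concludes. The proofs are collected in the Appendix.

\section{Stable decoders and the $q$-ratio BCMSV - definition and property}

A vector $\x\in\R^N$, $N=np$, consists of $p$ blocks $\x_i\in\R^n$, and $\nm{\x}_{2,q}=(\sum_i\nm{\x_i}_2^q)^{1/q}$. We write $\phi_k(\x)$ for the $\nm{\cdot}_{2,1}$ distance from $\x$ to the vectors with at most $k$ non-zero blocks. Throughout, $n\ge1$ and a rational $q\in(1,\infty)$ are fixed, and
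$$q'=\frac{q}{q-1},\qquad \sigma=\max\Big\{\frac1q-\frac12,\,0\Big\}.$$
A matrix is \emph{normalized} if each of its $p$ column blocks $A_i$ has spectral norm at most $1$. For a function on a finite set, $\E$ and $\nm{\cdot}_{L_r}$ refer to the uniform probability measure.

\begin{definition}[\cite{WZY}]
For $\z\ne\mathbf 0$ and $s\in[1,p]$, the $q$-ratio block sparsity and the $q$-ratio BCMSV are
$$k_q(\z)=\Big(\frac{\nm{\z}_{2,1}}{\nm{\z}_{2,q}}\Big)^{q'},\qquad
\beta_{q,s}(A)=\min_{\z\ne\mathbf 0,\ k_q(\z)\le s}\frac{\nm{A\z}_2}{\nm{\z}_{2,q}}.$$
\end{definition}

\begin{definition}
A decoder is a possibly randomized algorithm that receives rational $A$ and $\y$, an integer $k$ and a rational accuracy $\nu>0$, and returns $\hat\x$. It is \emph{stable} on a class of pairs $(A,k)$ if there are constants $C$ and $k_0$ with the following property. For every pair in the class with $k\ge k_0$ and every $\x$ with $A\x=\y$, with probability at least $2/3$,
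\begin{align}
\nm{\hat\x-\x}_{2,1}\le C(\phi_k(\x)+\nu),\qquad
\nm{\hat\x-\x}_{2,q}\le Ck^{-1/q'}(\phi_k(\x)+\nu). \label{stable}
\end{align}
\end{definition}

These are the noise free bounds of \cite[Theorem 2]{WZY}, with an arbitrary constant. The BBP minimizes $\nm{\z}_{2,1}$ subject to $A\z=\y$. The ellipsoid method finds a feasible point within $\nu$ of the optimal value in polynomial time, and we regard this as the BBP decoder. The next statement is standard \cite{CDD,KT,WZY}.

\begin{proposition}\label{prop1}
Fix $c$ and consider the pairs $(A,k)$ such that $k_q(\h)\ge ck$ for all non-zero $\h\in\ker A$. If $c>2$, a stable decoder exists. If $c>2^{q'}$, the BBP is stable.
\end{proposition}

\noindent\emph{Remark 1.} The hypothesis holds whenever $\beta_{q,ck}(A)>0$. \bigskip

For normalized matrices, the size of the BCMSV at one level carries information about all higher levels.

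\begin{proposition}\label{prop2}
Let $A$ be normalized and $1<s\le p$. Every $\z$ with $k_2(\z)\ge s$ satisfies
\begin{align}
\nm{\z}_2^2-\nm{A\z}_2^2\le\frac{1-\beta_{2,s}^2(A)}{s-1}\big(\nm{\z}_{2,1}^2-\nm{\z}_2^2\big). \label{transfer}
\end{align}
\end{proposition}

\noindent\emph{Remark 2.} This is a counterpart, for the BCMSV, of Oliveira's transfer principle for sparse eigenvalues \cite{Oli}.

\section{Recovery thresholds}

In this section we state the main results. For $b,c>0$, let $\mathcal A_q(b,c)$ be the class of pairs $(A,k)$ such that $A$ is normalized and
$$\beta_{q,ck}(A)\ge b\,k^{-\sigma}.$$

\begin{theorem}\label{theo1}
Fix $n\ge1$, a rational $q\in(1,\infty)$ and $c>0$.\\
1) If $c>2^{\frac{q}{q-1}}$, then the BBP is stable on $\mathcal A_q(b,c)$ for every $b>0$.\\
2) If $c<2^{\frac{q}{q-1}}$, then there are $b,C_0>0$, depending only on $q$ and $c$, such that no polynomial-time decoder is stable on $\mathcal A_q(b,c)$ unless $\mathrm{NP}=\mathrm{RP}$. This holds even on the subclass with
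\begin{align}
p\ge k^2,\qquad m\le C_0\,n\,k^{\max\{1,\,2-2/q\}}\log p, \label{rows}
\end{align}
and even if only one of the two bounds in (\ref{stable}) is required.
\end{theorem}

\noindent\emph{Remark 3.} For $2<c<2^{q'}$ a stable decoder exists by Proposition \ref{prop1}, so the obstruction is purely computational. This interval becomes empty at $q=\infty$. \bigskip

\noindent\emph{Remark 4.} The order $k^{-\sigma}$ is the largest possible. Indeed, a normalized matrix has $\beta_{q,s}(A)\le\lfloor s\rfloor^{-\sigma}$, as one sees by testing a single block, or $\lfloor s\rfloor$ unit blocks with random signs. For fixed $n$, the number of rows in (\ref{rows}) has the same order as in the sub-Gaussian bound of \cite[Theorem 3]{WZY}. For $q\le2$ it is $O(k\log(p/k))$. \bigskip

For $q=2$ we can also determine the dependence on $b$.

\begin{theorem}\label{theo2}
Let $q=2$, and fix $n\ge1$, $b\in(0,1)$ and $c>0$.\\
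1) If $b^2<1-c/2$, then no decoder is stable on $\mathcal A_2(b,c)$. If $b^2>1-c/2$, a stable decoder exists.\\
2) If $b^2>1-c/4$, then the BBP is stable on $\mathcal A_2(b,c)$.\\
3) If $b^2<1-c/4$, then no polynomial-time decoder is stable on $\mathcal A_2(b,c)$ unless $\mathrm{NP}=\mathrm{RP}$. This holds even under (\ref{rows}), with $C_0$ depending only on $b$ and $c$.
\end{theorem}

\noindent\emph{Remark 5.} The signals in the hardness proofs satisfy $\phi_k(\x)\le\varepsilon\nm{\x}_{2,1}$, where $\varepsilon>0$ is an arbitrarily small constant. The theorems make no hardness claim about decoders that are required to work only for exactly block $k$-sparse signals, or only for random matrices.

\section{Hard measurement matrices}

In this section we turn a 3CNF formula $\mathcal F$ with \emph{at most one} satisfying assignment into a measurement matrix. By Valiant and Vazirani \cite{VV}, a randomized polynomial-time algorithm that decides satisfiability of such formulas implies $\mathrm{NP}=\mathrm{RP}$. Let $|\mathcal F|$ be the length of the formula and $L=\lceil\log_2|\mathcal F|\rceil$. All statements are for large $L$, and $o(1)$ refers to $L\to\infty$.

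\subsection{A reversible verifier}

Fix a power of two $l\ge2$ and an integer $K\ge2$. Let $\F$ be a field whose order is a power of $4$ in $[L^K,4L^K]$. Let $H\subset\F$ have $\lceil L^{1/3}\rceil$ elements, and put
$$d=2|H|,\qquad \mu=\lceil L/\log_2|H|\rceil,\qquad M=3l\mu,\qquad r=12l.$$
A \emph{state} is a map $P=(P_1,\dots,P_r):\F^M\to\F^r$ whose components are polynomials of degree less than $d$ in each variable.

A \emph{local operator} is an $\F$-linear operator on such polynomials in two chosen variables, applied for each fixed value of the other variables. A \emph{step} replaces one component $P_a$ by $P_a+OP_b$, where $a\ne b$ and $O$ is local. Each step is a bijection on states. Given steps $G_1,\dots,G_T$, a \emph{trajectory} is a sequence of states $P^0,\dots,P^T$ with $P^t=G_tP^{t-1}$.

\begin{lemma}\label{lem1}
In polynomial time one can compute $T=O(M^2)$ steps, sets $\Gamma^t_u\subset\F^r$ for $0\le t\le T$ and $u\in\F^M$, and times $t_1,\dots,t_l$ with the following properties. Call a trajectory \emph{accepted} if $P^t(u)\in\Gamma^t_u$ for all $t$ and $u$.\\
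1) Accepted trajectories are in bijection with satisfying assignments.\\
2) Any other trajectory has, at some time $t$, $P^t(u)\notin\Gamma^t_u$ for at least half of the points $u$.\\
3) For an accepted trajectory there is $Y:\F^{3\mu}\to\F^{12}$ such that
$$P^{t_j}(u^{(1)},\dots,u^{(l)})=(Y(u^{(1)}),\dots,Y(u^{(j)}),0,\dots,0),\qquad 1\le j\le l.$$
\end{lemma}

The arithmetization follows \cite{BFLS}. The reversible evaluation uses the commutator trick of Ben-Or and Cleve \cite{BC}.

\subsection{Signed tables}

A \emph{window} is a point, an axis-parallel line or an axis-parallel plane in $\F^M$. A \emph{label} of a window $W$ is the restriction of a state to $W$. For each time $t$, window $W$ and label $g$ we introduce a real variable $\pi^t_W(g)$. There are polynomially many variables, because $|\F|^{M+rd^2}=2^{O(L)}$. A \emph{table system} is a solution $\pi$ of the following homogeneous equations.
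\begin{itemize}
\item[(a)] For $W'\subset W$, $\pi^t_{W'}(g')$ is the sum of $\pi^t_W(g)$ over all $g$ with $g|_{W'}=g'$.
\item[(b)] If $W$ is a plane in the two directions on which $G_t$ acts, then $\pi^t_W(G_tg)=\pi^{t-1}_W(g)$.
\item[(c)] $\pi^t_u(a)=0$ for $a\notin\Gamma^t_u$.
\end{itemize}
A \emph{class} consists of a time and a set of at most two directions. Let $\nm{\pi}$ be the average over classes of $\E_W\nm{\pi^t_W}_1$, where $W$ ranges over the windows with those directions.

If $\mathcal F$ is satisfiable, its accepted trajectory gives a table system $\pi^*$ of unit point masses, with $\nm{\pi^*}=1$. Otherwise put $\pi^*=0$. The next lemma says that, at almost all points, a table system of bounded norm has no large entries other than those of a multiple of $\pi^*$.

\begin{lemma}\label{lem2}
Let $K$ be a sufficiently large constant. For every table system with $\nm{\pi}\le1$ there is $\lambda\in\R$ such that, at every time $t$,
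$$\nm{(\pi-\lambda\pi^*)^t_u}_2=o(1)\quad\text{for all but an $o(1)$ fraction of the points $u$.}$$
Both $o(1)$ terms are uniform in $\pi$ and $t$.
\end{lemma}

Linear marginal constraints on signed tables are used in \cite{GRSW}. The gluing of short lists is in the spirit of the low-degree tests in \cite{BFL,RS}.

\subsection{Controlling spikes}

Lemma \ref{lem2} leaves an exceptional set on which the tables may be very large. We control it with auxiliary variables, of which only the $\ell_1$ norm is used.

\begin{lemma}\label{lem3}
Let $\mathbb I$ be a finite field of order $I$, and let $R\ge1$ be an integer. In time $I^{O(R)}$ one can sample a rational subspace $V$ of pairs $(g,\bv)$, where $g:\mathbb I\to\R$ and $\bv$ is a real vector, such that:\\
1) Every $(g,\bv)\in V$ with $\nm{\bv}_1\le1$ satisfies $\E\big[g^2\,1\{|g|>4\}\big]\le32/R$.\\
2) For each fixed $g:\mathbb I\to\{\pm1\}$, with probability at least $0.9$ there is $\bv$ with $(g,\bv)\in V$ and $\nm{\bv}_1\le20$.
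\end{lemma}

The construction combines two ideas from convex geometry: random sign polytopes \cite{GH} and averages of weighted maxima \cite{KS}.

\subsection{The subspace and the matrix}

We next use the Fourier coefficients of the point tables as the coefficients of a polynomial of bounded degree. This gives a subspace that essentially contains a single hidden indicator function.

\begin{proposition}\label{prop3}
Fix an even integer $Q\ge2$ and rationals $\rho,\varepsilon_1\in(0,1)$. In randomized polynomial time one can construct a finite set $\Omega$ and a rational subspace $U\subset\R^\Omega\times\R^{N_1}$, containing $(1,\mathbf 0)$, with the following properties.\\
1) If $\mathcal F$ is unsatisfiable, every $(f,\ba)\in U$ satisfies $\nm{f-\E f}_{L_Q}\le\varepsilon_1\nm{\ba}_1$.\\
2) If $\mathcal F$ is satisfiable, there is $f^*$ with $\E f^*=\rho$, within $L_Q$ distance $\varepsilon_1$ of an indicator function, such that every $(f,\ba)\in U$ satisfies
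$$\min_{\lambda\in\R}\nm{f-\E f-\lambda(f^*-\rho)}_{L_Q}\le\varepsilon_1\nm{\ba}_1.$$
Moreover, with probability at least $0.9$ there is $\ba^*$ with $(f^*,\ba^*)\in U$ and $\nm{\ba^*}_1\le\varepsilon_1$.
\end{proposition}

For small $\rho$, subtracting the mean almost doubles the $L_1$ norm of $f^*$ and hardly changes its $L_q$ norm. This is where the constant $2^{q'}$ comes from. Below, $\h\otimes\mathbf e_1$ denotes the block vector whose $i$-th block is $(h_i,0,\dots,0)$.

\begin{theorem}\label{theo3}
Fix rationals $0<\varepsilon\le\eta\le1/20$. There is $C=C(q,\eta)$ such that, from a formula $\mathcal F$ with at most one satisfying assignment, one can construct in randomized polynomial time
\begin{itemize}
\item integers $k\ge|\mathcal F|$ and $p\ge k^2$, and a rational subspace $\mathcal K\subset\R^p$;
\item a rational $\x^0\in\R^p$ with $\nm{\x^0}_1=k$ and $\nm{\x^0}_\infty\le\varepsilon$;
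\item a rational $A\in\R^{m\times np}$ with $m\le Cnk^{\max\{1,2/q'\}}\log p$ and $A(\h\otimes\mathbf e_1)=\mathbf 0$ for all $\h\in\mathcal K$,
\end{itemize}
with the following properties.\\
1) With probability at least $0.9$, $A$ is normalized and, for all $\z$,
\begin{align}
\nm{\z}_{2,q}\le(\tfrac12+4\eta)k^{-1/q'}\nm{\z}_{2,1}+Ck^\sigma\nm{A\z}_2. \label{mainq}
\end{align}
If $q=2$, then on the same event, with an absolute implied constant,
\begin{align}
\nm{\z}_2^2\le(1+O(\eta))\Big(\frac{\nm{\z}_{2,1}^2}{4k}+\nm{A\z}_2^2\Big). \label{main2}
\end{align}
2) If $\mathcal F$ is unsatisfiable, then $\nm{\h}_q\le\varepsilon k^{-1/q'}\nm{\h}_1$ for all $\h\in\mathcal K$.\\
3) If $\mathcal F$ is satisfiable, then with probability at least $0.9$ there are $\x\in\x^0+\mathcal K$ and a set $S$ of size $k$ with $\nm{\x-\mathbf 1_S}_1\le\varepsilon k$.
\end{theorem}

\section{Conclusion}

In this study we show that, unless $\mathrm{NP}=\mathrm{RP}$, the level $2^{q/(q-1)}k$ in the analysis of the BBP is the exact worst-case threshold for stable recovery in polynomial time. For $q=2$ and normalized matrices, the threshold is the curve $\beta_{2,s}^2+s/(4k)=1$ as $k\to\infty$ with $s/k$ fixed. Unlimited computation reaches the curve $\beta_{2,s}^2+s/(2k)=1$.

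Two questions are not answered here. One is whether NP-hardness persists up to the same thresholds for exactly sparse signals, since our reduction stores its auxiliary variables in the tail of the signal. The other is the shape of the boundary curve for $q\ne2$.

\section*{Appendix - Proofs}

\begin{proof}[Proof of Proposition \ref{prop1}]
Both decoders return a feasible point, so $\h=\hat\x-\x\in\ker A$ and $\nm{\h}_{2,q}\le(ck)^{-1/q'}\nm{\h}_{2,1}$. It therefore suffices to prove the first bound in (\ref{stable}).

If $c>2$, search over all block supports to minimize $\phi_k(\z)$ subject to $A\z=\y$, up to $\nu$. Then $\phi_{2k}(\h)\le2\phi_k(\x)+\nu$, and H\"older's inequality gives
$$\nm{\h}_{2,1}\le(2/c)^{1/q'}\nm{\h}_{2,1}+2\phi_k(\x)+\nu.$$
For the BBP, let $S$ index the $k$ largest blocks of $\x$. From $\nm{\hat\x}_{2,1}\le\nm{\x}_{2,1}+\nu$ we get
$$\nm{\h}_{2,1}\le2\nm{\h_S}_{2,1}+2\phi_k(\x)+\nu\le2c^{-1/q'}\nm{\h}_{2,1}+2\phi_k(\x)+\nu.$$
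In each case the coefficient of $\nm{\h}_{2,1}$ on the right is less than $1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop2}]
Write $\z_i=\nm{\z_i}_2\mathbf u_i$ with unit vectors $\mathbf u_i$. For $\bt\in[0,\infty)^p$ put
$$F(\bt)=\nm{\bt}_2^2-\Big\lVert\sum_it_iA_i\mathbf u_i\Big\rVert_2^2,\qquad D(\bt)=\nm{\bt}_1^2-\nm{\bt}_2^2=2\sum_{i<j}t_it_j.$$
Let $\gamma$ be the maximum of $F/D$ on the cone $\mathcal C=\{\bt\ne\mathbf 0:\nm{\bt}_1^2\ge s\nm{\bt}_2^2\}$, and take a maximizer $\bt$ of minimal support. It has at least two positive coordinates, since $s>1$.

Suppose that $\nm{\bt}_1^2>s\nm{\bt}_2^2$, and choose $i$ with $t_i>0$. As a function of $t_i$, the quadratic $F-\gamma D$ has a local maximum at $\bt$, and its leading coefficient is $1-\nm{A_i\mathbf u_i}_2^2\ge0$. It is therefore identically zero. Now decrease $t_i$. By minimality of the support, we reach $\nm{\bt}_1^2=s\nm{\bt}_2^2$ before $t_i$ vanishes.

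Hence some maximizer satisfies $\nm{\bt}_1^2=s\nm{\bt}_2^2$. There $F\le(1-\beta_{2,s}^2(A))\nm{\bt}_2^2$ and $D=(s-1)\nm{\bt}_2^2$, which proves (\ref{transfer}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo1}]
Part 1) is Proposition \ref{prop1}. We deduce part 2) from Theorem \ref{theo3} in two steps. \bigskip

\noindent\emph{Step 1}: The matrices belong to the class. Choose $\eta$ with $(\frac12+4\eta)c^{1/q'}<1$. If $k_q(\z)\le ck$, then (\ref{mainq}) gives
$$\big(1-(\tfrac12+4\eta)c^{1/q'}\big)\nm{\z}_{2,q}\le Ck^\sigma\nm{A\z}_2.$$
So with probability at least $0.9$, $(A,k)\in\mathcal A_q(b,c)$ and (\ref{rows}) holds. Here $b$ and $C_0$ do not depend on $\varepsilon$. \bigskip

\noindent\emph{Step 2}: A decoder decides $\mathcal F$. Suppose that a polynomial-time decoder satisfies one of the bounds in (\ref{stable}) with constant $C_1$. Take $\varepsilon\le\eta$ with $(2+4C_1)\varepsilon\le1/2$. Run the decoder on $\y=A(\x^0\otimes\mathbf e_1)$ with $\nu=\varepsilon k$, and reject if it exceeds its time bound. Let $\hat S$ index the $k$ blocks of $\hat\x$ with the largest first coordinates. Accept if the linear program
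$$\h\in\mathcal K,\qquad\nm{\h}_1\le3k,\qquad\sum_{i\in\hat S}h_i\ge k/2$$
is feasible.

If $\mathcal F$ is unsatisfiable, the first two constraints give $\sum_{i\in\hat S}h_i\le k^{1/q'}\nm{\h}_q\le3\varepsilon k<k/2$. So we always reject.

If $\mathcal F$ is satisfiable, then with probability at least $0.8$ the events in parts 1) and 3) of Theorem \ref{theo3} both occur. Then $\y=A(\x\otimes\mathbf e_1)$ and $\phi_k(\x\otimes\mathbf e_1)\le\varepsilon k$. With conditional probability at least $2/3$ the decoder succeeds. Under either bound, its total error on any $k$ blocks is then at most $2C_1\varepsilon k$. Hence
$$\sum_{i\in\hat S}x_i\ge\sum_{i\in S}x_i-4C_1\varepsilon k\ge(1-\varepsilon-4C_1\varepsilon)k,$$
and $\h=\x-\x^0$ is feasible. So we accept with probability greater than $1/2$, and $\mathrm{NP}=\mathrm{RP}$ by \cite{VV}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo2}]
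Let $(A,k)\in\mathcal A_2(b,c)$ with $ck>1$. A non-zero $\h\in\ker A$ has $k_2(\h)>ck$, so (\ref{transfer}) gives
$$k_2(\h)\ge1+\frac{ck-1}{1-b^2}.$$
For large $k$, Proposition \ref{prop1} now gives a stable decoder if $c/(1-b^2)>2$, and stability of the BBP if $c/(1-b^2)>4$.

Next let $b^2<1-c/2$. Take $p=2k$, $\h=(2k)^{-1/2}\mathbf 1\otimes\mathbf e_1$ and $A=I-\h\h^T$. This matrix is rational and normalized, and $\nm{A\z}_2^2\ge\nm{\z}_2^2-\nm{\z}_{2,1}^2/(2k)$. Thus $(A,k)\in\mathcal A_2(b,c)$. But $\h\in\ker A$ is a difference of two block $k$-sparse vectors, so no decoder is stable.

Finally let $b^2<1-c/4$. For $k_2(\z)\le ck$, inequality (\ref{main2}) gives $\nm{A\z}_2^2\ge(1-c/4-O(\eta))\nm{\z}_2^2$. So $(A,k)\in\mathcal A_2(b,c)$ for small $\eta$, and Step 2 of the previous proof applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem1}]
Let $a,b,e$ be distinct indices. Add $O'P_b$ to $P_e$, add $OP_e$ to $P_a$, and then repeat these two operations. In characteristic two, the net effect is to add $OO'P_b$ to $P_a$ and to restore $P_e$. By recursion, for any product $O$ of at most $M$ local operators, we can add $OP_b$ to $P_a$ in at most $4M^2$ steps. We use three kinds of local operators: exchanging two variables, setting a variable to $0$, and reducing modulo $\prod_{h\in H}(X-h)$ in one variable $X$.

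Index the variables of $\mathcal F$ by $H^\mu$, and force unused variables to be $0$ by extra clauses. Repeat literals so that every clause has three. Denote the first $3\mu$ coordinates by $X_1,X_2,X_3\in\F^\mu$. For $e\in\{0,1\}^3$, let $C_e(X_1,X_2,X_3)$ be the polynomial of individual degrees less than $|H|$ that indicates, on $H^{3\mu}$, the clauses falsified by the values $e$. We test the following conditions on the initial state.
\begin{itemize}
\item[(i)] $P_{13}=\dots=P_r=0$.
\item[(ii)] $P_1$ is unchanged by reducing its first $\mu$ variables and setting the others to $0$.
\item[(iii)] $P_2$ and $P_3$ arise from $P_1$ by exchanging $X_1$ with $X_2$ and with $X_3$, respectively.
\item[(iv)] $P_4=P_1(P_1-1)$, and $P_5,\dots,P_{12}$ are the eight products $C_e\prod_{i=1}^3(P_i-e_i)$.
\item[(v)] Each of $P_4,\dots,P_{12}$ becomes $0$ when its first $3\mu$ variables are reduced.
\end{itemize}
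Conditions (i) and (iv) are pointwise and define $\Gamma^0_u$. For each identity in (ii), (iii) and (v), we add both sides to $P_{13}$ and then require $P_{13}(u)=0$. Let $t_1$ be the time at which these tests end. For $j=2,\dots,l$, add $P_1,\dots,P_{12}$, with $u^{(1)}$ and $u^{(j)}$ exchanged, to the $j$-th group of twelve components. Let $t_j$ be the time at which this ends. At times without a test put $\Gamma^t_u=\F^r$.

Conditions (i)--(iv) say that $P_1$ is the low-degree extension of a function on $H^\mu$, and they determine all other components. Those components have individual degrees less than $d$. Condition (v) then says that $P_4,\dots,P_{12}$ vanish on $H^{3\mu}$, that is, the function is Boolean and satisfies $\mathcal F$. This proves 1) and 3).

Every test is a polynomial identity of individual degrees less than $4d$. If it fails, it holds on at most a fraction $4dM/|\F|\le1/2$ of the points, by the Schwartz--Zippel lemma. This proves 2).
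\end{proof}

For Lemma \ref{lem2} we need the following form of the axis-parallel test of \cite{BFL}.

\begin{lemma}\label{lem4}
Let $f:\F^M\to\F^r$. Suppose that, for each $i$, $f$ differs on at most a fraction $\Delta_0$ of the points from a function $f_i$ that is a polynomial of degree less than $d$ on every line in direction $i$. If $6dM^2(\Delta_0+d/|\F|)<1$, then $f$ agrees with a state on at least half of the points.
\end{lemma}

\begin{proof}
For an affine subspace $W$ in the first $j$ directions, let $e(W)$ be the relative distance from $f|_W$ to the nearest restriction $P$ of a state. Put
$$\Delta(W)=\sum_{i\le j}\big(\mathbb P_W(f\ne f_i)+d/|\F|\big),$$
and call $W$ \emph{close} if $e(W)\le1/2$.

On a line $\ell\subset W$ in direction $i$, either $f_i=P$, or they agree at fewer than $d$ points. So the fraction $e_\ell$ of $\ell$ on which $f\ne P$ satisfies $\min\{e_\ell,1-e_\ell\}\le\mathbb P_\ell(f\ne f_i)+d/|\F|$. The Efron--Stein inequality for the indicator of $\{f\ne P\}$ gives $e(W)(1-e(W))\le\Delta(W)$. Thus $e(W)\le2\Delta(W)$ whenever $W$ is close.

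Cut $W$ into $|\F|$ slices $W'$ by fixing coordinate $j$, and let $\alpha$ be the fraction of close slices. The numbers $e(W')+\mathbb P_{W'}(f\ne f_j)$ sum to at most $2|\F|\Delta(W)$ over the close slices. If $\alpha|\F|\ge d$, the $d$ smallest of them sum to at most $2d\Delta(W)/\alpha$. Interpolate the nearest polynomials on these $d$ slices. The result equals $f_j$ on every line in direction $j$ on which the two agree in all $d$ slices. Hence $e(W)\le3d\Delta(W)/\alpha$.

It follows that $\alpha\le6d\Delta(W)$ if $W$ is not close. This bound is also true when $\alpha|\F|<d$. So the fraction of subspaces that are not close increases by at most $6dM(\Delta_0+d/|\F|)$ from $j-1$ to $j$. It is $0$ for $j=0$, and hence less than $1$ for $j=M$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem2}]
Let $Z=O(M^4)$ be twice the number of classes, and put $\tau=Z^{-4}$ and $\delta=2d/|\F|$. By taking $K$ large, we can make $\delta$ smaller than any fixed power of $1/L$. Two distinct labels of a window agree on at most a fraction $\delta$ of its points. For a plane, the same holds for its lines in either direction.

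If there is an accepted trajectory $(P^t)$, put $\lambda=\E_u\pi^0_u(P^0(u))$. Otherwise put $\lambda=0$. Replace $\pi$ by $\pi-\lambda\pi^*$. Since $|\lambda|\le Z/2$, every class now satisfies $\E_W\nm{\pi^t_W}_1\le Z$. \bigskip

\noindent\emph{Step 1}: Every state has small weight. For a state $P$ put $w_t(P)=\E_u\pi^t_u(P(u))$. By (a), in every class,
$$\E_W\E_{u\in W}\big|\pi^t_u(P(u))-\pi^t_W(P|_W)\big|\le\delta Z.$$
Joining two independent random points by $M$ axis-parallel moves, we obtain
\begin{align}
\E_u\big|\pi^t_u(P(u))-w_t(P)\big|\le2M\delta Z. \label{const}
\end{align}
Using (b), we also obtain $|w_t(G_tP)-w_{t-1}(P)|\le2\delta Z$.

A trajectory that is not accepted has $|w_t(P^t)|\le4M\delta Z$ at some time, by Lemma \ref{lem1}, (c) and (\ref{const}). The accepted trajectory has $w_0(P^0)=0$ by the choice of $\lambda$. Since the steps are bijections, every state at every time lies on a trajectory. Therefore
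\begin{align}
|w_t(P)|\le(4M+2T)\delta Z\qquad\text{for all $t$ and $P$.} \label{small}
\end{align}

Fix $t$ and omit it from the notation. In Steps 2 and 3 we suppose that $\max_a\pi_u(a)\ge\tau$ for at least a fraction $\tau$ of the points, and derive a contradiction. \bigskip

\noindent\emph{Step 2}: Heavy labels restrict bijectively. For $\theta\in[\tau/2,\tau]$ let $\mathcal H_W=\{g:\pi_W(g)\ge\theta\}$. An \emph{incidence} $W'\subset W$ is a point in a line or a line in a plane. There are $M^2$ types of incidences, according to the directions. Call an incidence \emph{good} if restriction is a bijection from $\mathcal H_W$ to $\mathcal H_{W'}$. Put
$$\gamma=\frac{\tau}{200dM^4},\qquad B=\frac Z\gamma,\qquad\kappa=\frac{\gamma\tau^2}{16B},\qquad\nu_0=\frac{\gamma\kappa^2}{B},$$
and take $K$ so large that $\delta\le\gamma(\nu_0/B)^2$.

Choose $\theta$ and an incidence of a given type uniformly at random. Except with probability $\gamma$ we have $\nm{\pi_W}_1\le B$. Fix such a $W$. Let $\mathcal L=\{g:|\pi_W(g)|\ge\nu_0\}$, and let $\psi$ be the marginal on $W'$ of the part of $\pi_W$ outside $\mathcal L$. We exclude three events.
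\begin{itemize}
\item Restriction is not injective on $\mathcal L$. This has probability at most $\delta(B/\nu_0)^2\le\gamma$.
\item $\nm{\psi}_\infty>\kappa$. Expanding the square gives $\E\nm{\psi}_2^2\le\nu_0B+\delta B^2$, so this has probability at most $2\gamma$.
\item Some value $\pi_W(g)$ is within $\kappa$ of $\theta$. Such a value is at least $\tau/4$, and there are at most $4B/\tau$ of those. So this has probability at most $16B\kappa/\tau^2=\gamma$.
\end{itemize}
Outside these events, $\pi_{W'}$ is within $\kappa$, entry by entry, of an injective copy of $\pi_W|_{\mathcal L}$, and the incidence is good. We can therefore fix $\theta$ so that the fractions of bad incidences, summed over all types, are at most $5\gamma M^2$. \bigskip

\noindent\emph{Step 3}: A heavy value extends to a state. For $u,v\in\F^M$ put $u^j=(v_1,\dots,v_j,u_{j+1},\dots,u_M)$. For $i\le j$, let $\ell_{ij}$ be the line through $u^j$ in direction $i$. For $i<j$, let $W_{ij}$ be the plane through $u^j$ in directions $i$ and $j$. Call $(u,v)$ good if all the incidences
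$$u^{j-1},u^j\in\ell_{jj},\qquad \ell_{i,j-1},\ \ell_{ij},\ \ell_{jj}\subset W_{ij}$$
are good. For random $(u,v)$ each of them is uniform within its type, and each type occurs at most twice. So there is $u$ with $\mathcal H_u\ne\emptyset$ such that $(u,v)$ is bad for at most a fraction $\Delta_0=10\gamma M^2/\tau$ of the points $v$. Fix this $u$ and some $a_0\in\mathcal H_u$.

For good $(u,v)$ and $j=1,\dots,M$, let $g_j$ be the unique element of $\mathcal H_{\ell_{jj}}$ with $g_j(u^{j-1})=a_{j-1}$, and put $a_j=g_j(u^j)$. Define $f(v)=a_M\in\mathcal H_v$. For the other $v$, define $f(v)$ arbitrarily.

Fix a direction $i$. Starting from $g_i$, lift uniquely to $\mathcal H_{W_{i,i+1}}$, restrict to $\ell_{i,i+1}$, lift to $\mathcal H_{W_{i,i+2}}$, and so on. This ends with a label of $\ell_{iM}$, the line through $v$ in direction $i$. Neither $g_i$ nor these windows depend on $v_i$, so all good $v$ on that line give the same label.

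The label obtained on $\ell_{ij}$ takes the value $a_j$ at $u^j$. Indeed, by induction the lift to $W_{ij}$ takes the value $a_{j-1}$ at $u^{j-1}$. Its restriction to $\ell_{jj}$ lies in $\mathcal H_{\ell_{jj}}$, and hence equals $g_j$. In particular, the final label takes the value $f(v)$ at $v$.

Since $6dM^2\Delta_0=0.3$, Lemma \ref{lem4} applies. It gives a state $P$ with $\pi_v(P(v))\ge\tau/2$ for at least a quarter of the points $v$. By (\ref{const}), $w_t(P)\ge\tau/2-8M\delta Z$. For large $K$ this contradicts (\ref{small}). \bigskip

The same argument applies to $-\pi$. Hence $\nm{\pi_u}_\infty<\tau$ for all but a fraction $2\tau$ of the points. Also $\nm{\pi_u}_1\le Z^2$ for all but a fraction $1/Z$. At the remaining points $\nm{\pi_u}_2^2\le Z^{-2}$, and $Z\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem3}]
List the field as $e_1,\dots,e_I$. Let $w_j$ be the largest power of two not exceeding $\min\{1,\sqrt{R/j}\}$. Let $G$ be a matrix with $I$ rows whose columns are the $I$ coordinate vectors and $N_2=I^2(3I)^R$ independent uniform sign vectors. Write $\bv=I^{-2}(\bv_{ab})_{a,b\in\mathbb I}$, and define $V$ by the equations
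$$\big(w_j\,g(a+be_j)\big)_{j\le I}=G\bv_{ab}\qquad(a,b\in\mathbb I).$$

1) For uniform $(a,b)$, let $X$ count the indices $j$ with $w_j|g(a+be_j)|>2$. The entries of $G$ are bounded by $1$, so $X>0$ implies $\nm{\bv_{ab}}_1>2$. Thus $\mathbb P(X>0)<1/2$. The points $a+be_j$ are pairwise independent, so $\mathbb P(X>0)\ge\E X/(1+\E X)$ by the second moment inequality. Hence $\E X<1$.

If $|g(e)|>4$, then $w_j|g(e)|>2$ for all $j\le\min\{I,Rg(e)^2/16\}$. Therefore
$$\E\big[\min\{I,Rg^2/32\}\,1\{|g|>4\}\big]\le\E X<1.$$
The minimum cannot equal $I$ at any point with $|g|>4$, since that point alone would contribute $1$. This proves 1).

2) Fix $(a,b)$ and let $\bt=(w_jg(a+be_j))_j$. Give each random column $\mathbf s$ the coefficient $N_2^{-1}\prod_j(1+t_js_j)\ge0$. The expected sum of these coefficients is $1$, and the resulting combination of columns has mean $\bt$. Each of its coordinates has variance at most
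$$N_2^{-1}\prod_j(1+w_j^2)\le N_2^{-1}e^{R(1+\ln I)}\le I^{-2}.$$
Correcting the error with the coordinate vectors therefore has expected $\ell_1$ cost at most $1$. So $\E\nm{\bv}_1\le2$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop3}]
\emph{Step 1}: Construction. Polynomials are dense in $L_{2Q}$ of the standard Gaussian measure. Approximating the indicator of a set of measure $\rho$, we find
$$\psi=\rho+\sum_{j=1}^l\alpha_j\mathrm{He}_j\qquad\text{with}\qquad\nm{\psi(1-\psi)}_{L_Q(\mathrm{Gauss})}<\varepsilon_1/2.$$
Here $\mathrm{He}_j$ are the monic Hermite polynomials, the $\alpha_j$ are rational, and $l\ge2$ is a power of two. We use the verifier with this $l$.

Let $\mathcal J=\F^{3\mu}\times\F^{12}$ and $D=|\mathcal J|$, which is a power of $4$. Identify $\{1,\dots,l\}\times\mathcal J^l$ with a finite field $\mathbb I$. For a table system $\pi$ and indices $i_1,\dots,i_l\in\mathcal J$, collect their first parts into $u\in\F^M$ and their second parts into $\xi\in\F^r$. Put
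$$g_\pi(j,i_1,\dots,i_l)=\sum_{a\in\F^r}\pi^{t_j}_u(a)\,(-1)^{\mathrm{Tr}\langle\xi,a\rangle},$$
where $\mathrm{Tr}$ is the trace to $\F_2$. Write $g^*=g_{\pi^*}$. In the satisfiable case, part 3) of Lemma \ref{lem1} shows that $g^*(j,i_1,\dots,i_l)=\chi(i_1)\cdots\chi(i_j)$ for some $\chi:\mathcal J\to\{\pm1\}$.

Let $\Omega$ be a sample space of $2lQ$-wise independent uniform signs $\omega\in\{\pm1\}^{\mathcal J}$. One of size $D^{O(lQ)}$ can be constructed in polynomial time \cite{ABI}. For $g:\mathbb I\to\R$, let $\bar g_j(i_1,\dots,i_j)$ be the average of $g(j,i_1,\dots,i_l)$ over $i_{j+1},\dots,i_l$, and put
$$(\Theta g)(\omega)=\sum_{j=1}^l\alpha_jD^{-j/2}\sum_{i_1,\dots,i_j\ \mathrm{distinct}}\bar g_j(i_1,\dots,i_j)\,\omega_{i_1}\cdots\omega_{i_j}.$$
All moments used below are the same as for fully independent signs. In particular $\E\Theta g=0$. Bonami's inequality \cite[Theorem 9.21]{OD} states that a polynomial of degree at most $l$ in independent signs has $L_Q$ norm at most $(Q-1)^{l/2}$ times its $L_2$ norm. The $j$-th term of $\Theta g$ has squared $L_2$ norm at most $\alpha_j^2\,j!\,\nm{\bar g_j}_{L_2}^2$. Thus
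\begin{align}
\nm{\Theta g}_{L_Q}\le C_2\nm{g}_{L_2}, \label{hyper}
\end{align}
where $C_2$ depends only on $Q$, $l$ and $\psi$.

Choose a constant $R$ with $7C_2/\sqrt R\le\varepsilon_1^2/21$, and sample $V$ as in Lemma \ref{lem3}. Let $U$ consist of the pairs $(f,\ba)$ with $f=\alpha_0+\Theta g_\pi$, where $\alpha_0\in\R$, $\pi$ is a table system and $(g_\pi,\bv)\in V$. The vector $\ba$ lists the entries of $\pi$ and $\bv$, with positive rational weights chosen so that
$$\nm{\ba}_1=\frac{\varepsilon_1}{21}\big(\nm{\pi}+\nm{\bv}_1\big).$$

\noindent\emph{Step 2}: The hidden function. In the satisfiable case let $f^*=\rho+\Theta g^*$. Put
$$K_j=D^{-j/2}\sum_{i_1,\dots,i_j\ \mathrm{distinct}}\ \prod_{e=1}^j\chi(i_e)\omega_{i_e},\qquad K_0=1.$$
Then $f^*=\rho+\sum_j\alpha_jK_j$, and
$$K_{j+1}=K_1K_j-j\Big(1-\frac{j-1}{D}\Big)K_{j-1}.$$
So $K_j$ is a polynomial in $K_1$ whose coefficients tend to those of $\mathrm{He}_j$ as $D\to\infty$. The moments of $K_1$ up to order $2lQ$ tend to the Gaussian moments. Hence $\nm{f^*(1-f^*)}_{L_Q}\le\varepsilon_1/2$ for large $L$.

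The distance from a real number $x$ to $\{0,1\}$ is at most $2|x(1-x)|$. So $f^*$ is within $\varepsilon_1$ of an indicator. The vector $\ba^*$ is supplied by $\nm{\pi^*}=1$ and part 2) of Lemma \ref{lem3}. \bigskip

\noindent\emph{Step 3}: All other elements. By homogeneity assume $\nm{\pi}+\nm{\bv}_1=1$, and take $\lambda$ from Lemma \ref{lem2}. For fixed $j$ and $u$, Parseval's identity gives
$$\E_\xi(g_\pi-\lambda g^*)^2=\nm{(\pi-\lambda\pi^*)^{t_j}_u}_2^2.$$
So $|g_\pi-\lambda g^*|=o(1)$ outside a subset of $\mathbb I$ of measure $o(1)$.

Lemma \ref{lem3} gives $\nm{g_\pi}_{L_2}\le10$. Since $|g^*|$ is constant, it follows that $|\lambda g^*|\le11$. On the exceptional set we therefore have $|g_\pi-\lambda g^*|\le15+|g_\pi|1\{|g_\pi|>4\}$. Consequently
$$\nm{g_\pi-\lambda g^*}_{L_2}\le\sqrt{32/R}+o(1)\le7/\sqrt R.$$
By (\ref{hyper}), $\nm{f-\E f-\lambda\Theta g^*}_{L_Q}\le\varepsilon_1^2/21=\varepsilon_1\nm{\ba}_1$. This proves both parts, since $g^*=0$ in the unsatisfiable case.
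\end{proof}

\begin{proof}[Proof of Theorem \ref{theo3}]
\emph{Step 1}: The subspace $\mathcal K$. Take an even $Q\ge q$. Choose $\rho\le\varepsilon$ small in terms of $q$ and $\varepsilon$, and then $\varepsilon_1$ small in terms of $\rho$, $q$ and $\varepsilon$. Apply Proposition \ref{prop3} and put $N_0=|\Omega|+N_1$. Choose a polynomially bounded integer $T_0$ such that $k=\rho T_0|\Omega|$ is an integer, $k\ge|\mathcal F|$, and $2N_0^{3/2}k^{-1/q'}\le\varepsilon^2$.

Let $\mathcal E(f,\ba)\in\R^p$ consist of $T_0$ copies of each $f(\omega)$ and $k^2$ copies of each $a_i/k$. The coordinates thus form $N_0$ groups, each of size at least $k/N_0$. For $\h=\mathcal E(f,\ba)$ we have
\begin{align}
\frac{\nm{\h}_1}{k}=\frac{\nm{f}_{L_1}}{\rho}+\nm{\ba}_1,\qquad
\frac{\nm{\h}_q}{k^{1/q}}\le\frac{\nm{f}_{L_q}}{\rho^{1/q}}+k^{-1/q'}\nm{\ba}_1. \label{scale}
\end{align}
Put $\mathcal K=\{\mathcal E(f,\ba):(f,\ba)\in U,\ \E f=0\}$ and $\x^0=\mathcal E(\rho,\mathbf 0)$. Part 2) follows from (\ref{scale}) and part 1) of Proposition \ref{prop3}.

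Suppose that $\mathcal F$ is satisfiable. The indicator close to $f^*$ has mean within $\varepsilon_1$ of $\rho$. So $\x=\mathcal E(f^*,\ba^*)$ is within $\ell_1$ distance $3\varepsilon_1k/\rho$ of the indicator of a set of size $k$, which gives part 3). Also,
$$\nm{f^*-\rho}_{L_1}\ge2\rho(1-\rho)-2\varepsilon_1,\qquad
\nm{f^*-\rho}_{L_q}\le(\rho+\varepsilon_1)^{1/q}+\rho+\varepsilon_1.$$
By the choice of $\rho$ and $\varepsilon_1$, it follows that $\rho^{-1/q}\nm{f^*-\rho}_{L_q}\le(\frac12+\eta)\rho^{-1}\nm{f^*-\rho}_{L_1}$. For $(f,\ba)\in U$ with $\E f=0$, Proposition \ref{prop3} then gives
$$\rho^{-1/q}\nm{f}_{L_q}\le(\tfrac12+\eta)\rho^{-1}\nm{f}_{L_1}+2\varepsilon_1\rho^{-1}\nm{\ba}_1.$$
By (\ref{scale}) in this case, and by part 2) in the unsatisfiable case,
\begin{align}
\nm{\h}_q\le(\tfrac12+\eta)k^{-1/q'}\nm{\h}_1\qquad(\h\in\mathcal K). \label{kernel}
\end{align}

\noindent\emph{Step 2}: A matrix with kernel $\mathcal K$. For $\z\in\R^p$, let $\bar\z$ be obtained by averaging within each group, and let $\Sigma\z\in\R^{N_0}$ be the vector of group sums. Let $\Pi$ be the orthogonal projection onto $(\Sigma\mathcal K)^\perp$, and put
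$$B\z=(\z-\bar\z,\ \eta\,\Pi\Sigma\z).$$
The matrix $B$ is rational, vanishes on $\mathcal K$, and has columns of norm at most $1+\eta$.

Choose $\h\in\mathcal K$ with $\Sigma\h=\Sigma\z-\Pi\Sigma\z$. Since $\bar\z-\h$ is constant on groups,
$$\nm{\bar\z-\h}_1\le\sqrt{N_0}\,\nm{\Pi\Sigma\z}_2,\qquad\nm{\bar\z-\h}_q\le(N_0/k)^{1/q'}\nm{\bar\z-\h}_1.$$
With (\ref{kernel}), $\nm{\bar\z}_1\le\nm{\z}_1$ and the choice of $k$, this yields
\begin{align}
\nm{\bar\z}_q\le(\tfrac12+\eta)k^{-1/q'}\nm{\z}_1+\eta\nm{B\z}_2. \label{scalar}
\end{align}

We pass to blocks by averaging over directions, as in \cite{FG}. From now on $\z$ is a block vector, viewed as a $p\times n$ matrix, and $\nm{\cdot}_2$ is the Frobenius norm. Apply (\ref{scalar}) to $\z\mathbf g$ with a standard Gaussian $\mathbf g\in\R^n$, and take expectations. Since $\E|\langle\z_i,\mathbf g\rangle|=\sqrt{2/\pi}\,\nm{\z_i}_2$, Jensen's inequality gives
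\begin{align}
\nm{\bar\z}_{2,q}\le(\tfrac12+\eta)k^{-1/q'}\nm{\z}_{2,1}+2\eta\nm{B\z}_2. \label{block}
\end{align}
Separating the $J=\lceil k\eta^{-q'}\rceil$ largest blocks of $\z-\bar\z$ from the rest, we also get
\begin{align}
\nm{\z-\bar\z}_{2,q}\le J^\sigma\nm{B\z}_2+2\eta k^{-1/q'}\nm{\z}_{2,1}. \label{rest}
\end{align}

\noindent\emph{Step 3}: Reducing the number of rows. Let $\Phi$ have $m_0$ rows and independent uniform sign entries, where $m_0$ is a perfect square. The matrix deviation inequality \cite{LMPV} states that, for any bounded set $\mathcal T$,
$$\E\sup_{\bt\in\mathcal T}\big|\nm{\Phi\bt}_2-\sqrt{m_0}\nm{\bt}_2\big|\le C_3\,\E\sup_{\bt\in\mathcal T}|\langle\mathbf g,\bt\rangle|,$$
where $\mathbf g$ is standard Gaussian and $C_3$ is absolute. Take for $\mathcal T$ the image under $B$ of the unit $\ell_1$ ball, so that the right side is $O(\sqrt{\log p})$. With probability at least $0.9$,
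$$\big|m_0^{-1/2}\nm{\Phi B\bv}_2-\nm{B\bv}_2\big|\le\vartheta\nm{\bv}_1\quad\text{for all }\bv\in\R^p,\qquad\vartheta=O\big(\sqrt{\log p/m_0}\big).$$
Note that $2\sigma+2/q'=\max\{1,2/q'\}$. So some $m_0\le C(q,\eta)k^{\max\{1,2/q'\}}\log p$ ensures $(J^\sigma+1)\vartheta\le\eta k^{-1/q'}$. Define
$$A=\frac{\Phi B}{(1+2\eta)\sqrt{m_0}}\otimes I_n.$$
On the above event $A$ is normalized. Applying the deviation bound to the $n$ columns of $\z$ and using Minkowski's inequality, we obtain
\begin{align}
\nm{B\z}_2\le(1+2\eta)\nm{A\z}_2+\vartheta\nm{\z}_{2,1}. \label{dev}
\end{align}
Adding (\ref{block}) and (\ref{rest}) and substituting (\ref{dev}) proves (\ref{mainq}). For $q=2$ we use instead
$$\nm{\z}_2^2=\nm{\bar\z}_2^2+\nm{\z-\bar\z}_2^2\le\nm{\bar\z}_2^2+\nm{B\z}_2^2.$$
Substituting (\ref{block}) and (\ref{dev}), with $\vartheta\le\eta k^{-1/2}$, proves (\ref{main2}).
\end{proof}

\end{document}
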